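\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\dd}{\,\mathrm{d}}

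\begin{document}

\title[Tidal dynamics with generic depth]{Unique Continuation and Approximate Controllability for the Linearized Tidal Dynamics System with Generic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, unique continuation, approximate controllability, data assimilation}
\subjclass[2020]{93B05, 93B07, 35B60, 35Q35}

\begin{abstract}
We study the two dimensional viscous tidal dynamics equations, linearized at the state of rest, in a bounded basin with a no-slip coast and a constant nonzero Coriolis parameter. For a residual set of depths in $\rC^1$, and for an explicit class of piecewise linear depths, we prove that the sea level on any open set during any time interval determines the whole flow. For the same depths, the system is approximately controllable in any time by a mass source supported in any open set, and also by a force supported there, subject to conservation of mass. Some condition on the depth is necessary: for certain polynomial depths, arbitrarily close to a constant, the system and its adjoint have smooth nonzero solutions which never leave a fixed annulus. The equations lose ellipticity along the isobaths, and the proof continues solutions across them at their corners. For the nonlinear system we deduce finite dimensional identification and control results near the state of rest.
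\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Tidal currents have to be inferred from partial records of the sea level \cite{EBF}, and the gates which regulate a tidal basin act on a small part of it \cite{RMo}. Two questions therefore come before any optimization. Do local records determine the flow? Can local devices steer it? In this article we answer both questions for small motions about the state of rest over a generic bottom.

We begin with the model, which is due to Marchuk and Kagan \cite{MK}. Let $\Omega\subset\R^2$ be a bounded connected open set with Lipschitz boundary, and let $\omega\subset\Omega$ be open and nonempty. The controlled tidal dynamics system is
\begin{equation}\label{NL}
\left\{
\begin{aligned}
\partial_t\bu-\alpha\Delta\bu+\beta\bu^\perp+\gamma|\bu|\bu+\nabla\xi&=1_\omega\mathrm{U},&&\text{in }\Omega\times(0,T),\\
\partial_t\xi+\dv(h\bu)&=1_\omega\mathrm{Q},&&\text{in }\Omega\times(0,T),\\
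\bu&=\mathbf{0},&&\text{on }\partial\Omega\times(0,T).
\end{aligned}
\right.
\end{equation}
Here $\bu$ is the tidal flow, $\bu^\perp=(-u_2,u_1)$, and $\xi$ is the elevation of the surface. The viscosity $\alpha>0$ and the Coriolis parameter $\beta\neq0$ are constants. The depth $h$ is Lipschitz and positive on $\overline\Omega$, and its level curves are called \emph{isobaths}. The friction coefficient $\gamma$ is a positive multiple of $1/h$. The controls are a force $\mathrm U$ and a mass source $\mathrm Q$, both square integrable. The friction is quadratic, so the linearization at rest is
\begin{equation}\label{LIN}
\partial_t\bu-\alpha\Delta\bu+\beta\bu^\perp+\nabla\xi=1_\omega\mathrm{U},\qquad
\partial_t\xi+\dv(h\bu)=1_\omega\mathrm{Q},\qquad \bu|_{\partial\Omega}=\mathbf 0.
\end{equation}
For \eqref{LIN}, the two questions ask whether the following properties hold.
\begin{enumerate}
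\item[(O)] A solution with $\mathrm U=\mathbf 0$, $\mathrm Q=0$ and $\xi=0$ on $\omega\times(0,T)$ vanishes identically.
\item[(C1)] The states reached from rest at time $T$ with $\mathrm U=\mathbf 0$ are dense in $\rL^2(\Omega)^3$.
\item[(C2)] The states reached from rest at time $T$ with $\mathrm Q=0$ are dense in the subspace of $\rL^2(\Omega)^3$ defined by $\int_\Omega\xi\dd x=0$.
\end{enumerate}

The solvability of \eqref{NL} for $h\in\rC^1(\overline\Omega)$ is treated in \cite{MK,Manna}, and a stochastic control problem in \cite{AMM}. Our starting point is the work of Mohan \cite{Mohan}, who obtained optimal controls and first order necessary conditions for tracking and data assimilation problems. There the force acts on all of $\Omega$, and both $\bu$ and $\xi$ are measured on all of $\Omega$. Local controls and local measurements are not considered.

For constant $h$, the system \eqref{LIN} is close to the compressible Navier--Stokes system linearized at rest, which is not null controllable by fixed localized controls \cite{CRR,Maity}. Positive results for related systems use a moving control region \cite{CRZ} or a background current \cite{Ch}, or give approximate controllability for constant coefficients \cite{DF,CMRR}. Generic results are known for some problems with discrete spectrum. Lions and Zuazua \cite{LZ} vary the domain in a Stokes problem. Haus and Pasquali \cite{HP} control small gravity-capillary waves in one horizontal dimension over an open dense set of bottoms.

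A variable depth causes a difficulty of another kind in \eqref{LIN}. For a solution proportional to $e^{\lambda t}$, eliminating $\xi$ leaves the principal part $\alpha\lambda\Delta+h\nabla\dv$, which fails to be elliptic on the isobath $h=-\alpha\lambda$. This happens for a whole interval of values of $\lambda$. We know of no earlier result on (O), (C1) or (C2) in this situation. We prove the following.
\begin{itemize}
\item The three properties hold for every $\omega$ and every $T>0$ if $h$ is \emph{faceted}, that is, piecewise linear and nondegenerate in the sense of Definition \ref{faceted} (Theorem \ref{thmfac}).
\item They hold for every $\omega$ and every $T>0$ if $h$ belongs to a residual subset of the positive functions in $\rC^1(\overline\Omega)$ (Theorem \ref{thmgen}).
\item There are polynomial depths, arbitrarily close to a constant, for which all three fail for every $T$, even when $\omega$ is the complement of a small annulus (Theorem \ref{thmex}).
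\end{itemize}
For the nonlinear system \eqref{NL} we obtain only local and finite dimensional consequences (Theorem \ref{thmnl}).

The proof has three stages. On the space of solutions invisible from $\omega$, the generator turns out to be bounded and to admit a non-quasianalytic functional calculus of the type studied by Lyubich and Matsaev \cite{LM}. This allows us to localize in $\lambda$. We then follow the isobath $h=-\alpha\lambda$ along a crease of the bottom as $\lambda$ varies, and obtain an overdetermined degenerate system in a fixed sector. Finally, an explicit integral identity shows that this system has only the zero solution. The last stage is inspired by the theorem of Bl{\aa}sten, P\"aiv\"arinta and Sylvester that corners scatter \cite{BPS}, and uses Kondrat'ev's Mellin method \cite{Ko}. The counterexample superposes singular modes, as Case \cite{Case} did for shear flows. A scalar equation with the same degeneracy occurs in plasma theory \cite{KP}.

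Section \ref{sec2} contains the functional setting and a first order form of the equations. In Section \ref{sec3} we prove unique continuation for the system and its adjoint (Theorem \ref{main}). The control and data assimilation problems are treated in Section \ref{sec4}.

\section{Mathematical Formulation}\label{sec2}
In this section we fix the notation and collect the tools needed later. Replacing $(t,\xi,\beta,h)$ by $(\alpha t,\xi/\alpha,\beta/\alpha,h/\alpha^2)$, we take $\alpha=1$ from now on.

\subsection{Functional setting}
We write $\mathbb L^2$, $\mathbb H_0^1$ and $\mathbb H^{-1}$ for the usual spaces of vector fields on $\Omega$, and put
$$\X=\mathbb L^2\times\rL^2(\Omega),\qquad \X_0=\Big\{(\bu,\xi)\in\X:\int_\Omega\xi\dd x=0\Big\}.$$
Spaces are complexified when necessary, and unmarked norms of functions are $\rL^2$ norms. With $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl\bu=\partial_1u_2-\partial_2u_1$, we have $\Delta\bu=\nabla\dv\bu+\nabla^\perp\curl\bu$ and $\dv\bu^\perp=-\curl\bu$. For $V=(\bv,q,\varpi)$ with values in $\mathbb C^2\times\mathbb C\times\mathbb C$, let
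$$\cD V=(\dv\bv,\ \curl\bv,\ \nabla q+\nabla^\perp\varpi)=D_1\partial_1V+D_2\partial_2V.$$
This operator is elliptic, since
\begin{equation}\label{symbol}
|(\sigma_1D_1+\sigma_2D_2)V|^2=(\sigma_1^2+\sigma_2^2)|V|^2,\qquad \sigma_1,\sigma_2\in\R.
\end{equation}
We shall also meet square summable sequences of scalar or vector functions, which we call $\ell^2$-valued. Differential operators act on them termwise, and $|\cdot|$ is then the $\ell^2$ norm.

\begin{lemma}[Carleman \cite{Ca}]\label{carleman}
Let $G\subset\R^2$ be open and connected. Let $V$ be $\ell^2$-valued, with $V,\cD V\in\rL^2(G)$ and $|\cD V|\le C|V|$. If $V$ vanishes on a nonempty open subset of $G$, then $V=0$.
\end{lemma}
\begin{proof}
On real and imaginary parts, $\cD$ consists of copies of $\partial_1+i\partial_2$. Fourier analysis in the angle and in $\log|x|$ gives
$\||x|^{-\tau}V\|\le2\||x|^{1-\tau}\cD V\|$
for $\tau\in\mathbb Z+\frac12$ and $V\in\rH^1$ compactly supported in $\R^2\setminus\{0\}$. This estimate can be summed over the terms of a sequence. Apply it to a cutoff of $V$, centred at a point near which $V=0$, and let $\tau\to\infty$. Then $V$ vanishes in a disc whose radius depends only on $C$ and on the distance to $\partial G$. Connectedness finishes the proof.
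\end{proof}

\begin{lemma}\label{BG}
Let $j\le0$ be an integer and let $y$ be a nonzero linear function on $\R^2$. If $v$ is a distribution supported in a fixed compact subset of $\{y\ge0\}$, then
$$\|v\|_{\rH^j}\le C\big(\|\dv(y\nabla v)\|_{\rH^{j-1}}+\|v\|_{\rH^{j-1}}\big)$$
whenever the right hand side is finite. The same holds for $\ell^2$-valued $v$.
\end{lemma}
\begin{proof}
Choose a smooth bounded domain $G=\{d>0\}$, with $d$ smooth, $\nabla d\ne0$ on $\partial G$, and $d=y$ near the compact set. Let $Lf=-\dv(d\nabla f)+d\,f$. By the theorem of Baouendi and Goulaouic \cite{BG}, for each integer $m\ge0$ the operator $L$ is an isomorphism from $\{f\in\rH^{m+1}(G):d\,f\in\rH^{m+2}(G)\}$ onto $\rH^m(G)$.

Given a test function $g$ on $\R^2$, solve $Lf=g$ in $G$. Then $f\in\rC^\infty(\overline G)$. Since $v$ is supported in $\overline G$,
$$|\langle v,g\rangle|=|\langle Lv,f\rangle|\le C\|Lv\|_{\rH^{j-1}}\|f\|_{\rH^{1-j}(G)}\le C\|Lv\|_{\rH^{j-1}}\|g\|_{\rH^{-j}}.$$
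For sequences, square the resulting estimate and sum.
\end{proof}

\subsection{The linearized system and its adjoint}
On $\mathbb H_0^1\times\rL^2(\Omega)$, with $z=(\bu,\xi)$, consider the form
$$\mathfrak a(z,z')=(\nabla\bu,\nabla\bu')+\beta(\bu^\perp,\bu')-(\xi,\dv\bu')+(\dv(h\bu),\xi').$$
For each $\varepsilon>0$ we have $|\mathfrak a(z,z)-\|\nabla\bu\|^2|\le\varepsilon\|\nabla\bu\|^2+C_\varepsilon\|z\|^2$. Thus $\mathfrak a$ is closed and sectorial with arbitrarily small angle. The associated operator $-\cA$ and its adjoint are given by
\begin{align*}
\cA(\bu,\xi)&=(\Delta\bu-\beta\bu^\perp-\nabla\xi,\ -\dv(h\bu)),\\
\cA^*(\bp,\varphi)&=(\Delta\bp+\beta\bp^\perp+h\nabla\varphi,\ \dv\bp).
\end{align*}
Their domains consist of the elements of $\mathbb H_0^1\times\rL^2(\Omega)$ whose image lies in $\X$. We let $\cL$ stand for either $\cA$ or $\cA^*$. It generates an analytic semigroup \cite{Kato}, and
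\begin{equation}\label{sector}
\|(\lambda-\cL)^{-1}\|\le C_\varepsilon/|\lambda|\quad\text{for }|\arg\lambda|\le\pi-\varepsilon,\ |\lambda|\ge C_\varepsilon.
\end{equation}
The weak solution of $\partial_tz=\cL z+f$ satisfies the energy estimate
\begin{equation}\label{energy}
\|z\|_{\mathbb E}\le C\big(\|z(0)\|+\|f\|_{\rL^2(0,T;\mathbb H^{-1}\times\rL^2)}\big),\qquad
\mathbb E=\rC([0,T];\X)\cap\rL^2(0,T;\mathbb H^1_0\times\rL^2),
\end{equation}
with $C$ uniform for $h$ in bounded subsets of $\mathrm W^{1,\infty}(\Omega)$.

\subsection{First order form}
To $z$ in the domain of $\cL$ we associate $W(z)=(V,w)=(\bv,q,\varpi,w)$ by
\begin{align*}
W(\bu,\xi)&=(\bu,\ \dv\bu-\xi,\ \curl\bu,\ \dv\bu)&&\text{if }\cL=\cA,\\
W(\bp,\varphi)&=(\bp,\ \dv\bp+h\varphi,\ \curl\bp,\ \varphi)&&\text{if }\cL=\cA^*.
\end{align*}
Then $\|W(z)\|\le C(\|z\|+\|\cL z\|)$, and $z$ vanishes on an open set if and only if $W(z)$ does. Suppose that $\cL z$ also lies in the domain, and read $\lambda W$ as $W(\cL z)$. For $\cL=\cA$ we obtain
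\begin{equation}\label{FA}
\begin{gathered}
\dv\bv=w,\qquad\curl\bv=\varpi,\qquad\nabla q+\nabla^\perp\varpi=\lambda\bv+\beta\bv^\perp,\\
(h+\lambda)w=\lambda q-\nabla h\cdot\bv,
\end{gathered}
\end{equation}
and for $\cL=\cA^*$,
\begin{equation}\label{FB}
\begin{gathered}
\dv\bv=\lambda w,\qquad\curl\bv=\varpi,\qquad\nabla q+\nabla^\perp\varpi=\lambda\bv-\beta\bv^\perp+w\nabla h,\\
(h+\lambda)w=q.
\end{gathered}
\end{equation}
Both systems have the form
\begin{equation}\label{FO}
\cD V=\mathrm M(\lambda,\nabla h)W,\qquad(h+\lambda)w=\mathrm M'(\lambda,\nabla h)V,
\end{equation}
where the matrices $\mathrm M$ and $\mathrm M'$ are affine in $(\lambda,\nabla h)$.

\subsection{Faceted depths}
A \emph{triangulation} of $\Omega$ is a family of closed triangles in $\overline\Omega$, covering $\Omega$, with the following properties. A compact subset of $\Omega$ meets finitely many triangles. Two distinct triangles are disjoint or meet in a common vertex or edge. Each edge either lies in $\partial\Omega$ or, apart from its ends, lies in $\Omega$. Edges of the second kind are called \emph{inner}, and each of them belongs to two triangles.

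\begin{definition}\label{faceted}
A positive Lipschitz function $h$ on $\overline\Omega$ is \emph{faceted} if, for some triangulation,
\begin{enumerate}
\item[(i)] $h$ is affine and nonconstant on each triangle;
\item[(ii)] $h$ is nonconstant along each inner edge, and its gradients on the two sides of that edge differ;
\item[(iii)] $h$ is constant along each edge contained in $\partial\Omega$.
\end{enumerate}
\end{definition}
Finite triangulations describe polygonal basins whose coasts are isobaths. Every $\Omega$ also has infinite triangulations with inner edges only, for which (iii) is void.

\section{Unique Continuation}\label{sec3}
This section is devoted to the following theorem, on which all our positive results rest.

\begin{theorem}[Unique continuation]\label{main}
Let $h$ be faceted, $\beta\ne0$, $T>0$, and let $\omega\subset\Omega$ be open and nonempty. Let $\cL=\cA$ or $\cL=\cA^*$. If $z\in\X$ and $e^{t\cL}z=0$ on $\omega$ for $0<t<T$, then $z=0$.
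\end{theorem}

By analyticity in time, we have to show that the closed invariant subspace
$$\sN=\{z\in\X:e^{t\cL}z=0\text{ on }\omega\text{ for all }t\ge0\}$$
is trivial. We prepare the proof with several lemmas.

\subsection{The invisible subspace}
Let $I=[-\max h,0]$.

\begin{lemma}\label{bounded}
The space $\sN$ lies in the domain of $\cL$, and $\cB=\cL|_{\sN}$ is a bounded operator on $\sN$ with spectrum in $I$. There is $\vartheta\in(0,1)$ such that, for each $c\in\R$,
\begin{equation}\label{group}
\|e^{ic\sigma\cB}\|\le C_c\exp(|\sigma|^\vartheta),\qquad\sigma\in\R.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the full resolvent.} For $\lambda\notin I$ put $d=d(\lambda)=\dist(\lambda,I)$ and $\kappa=d+1/d$. The equation $(\lambda-\cA)(\bu,\xi)=(\mathbf f,g)$ means that $\lambda\xi=g-\dv(h\bu)$ and $\mathrm T_\lambda(1+\mathrm K_\lambda)\bu=\lambda\mathbf f-\nabla g$, where
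$$\mathrm T_\lambda\bu=-\lambda\Delta\bu-\nabla(h\dv\bu),\qquad
\mathrm K_\lambda\bu=\mathrm T_\lambda^{-1}\big(\lambda^2\bu+\lambda\beta\bu^\perp-\nabla(\nabla h\cdot\bu)\big).$$
Since $\|\dv\bu\|\le\|\nabla\bu\|$ on $\mathbb H^1_0$, we have $|\langle\mathrm T_\lambda\bu,\bu\rangle|\ge d\|\nabla\bu\|^2$. Hence $\mathrm T_\lambda^{-1}:\mathbb H^{-1}\to\mathbb H_0^1$ exists and has norm at most $1/d$. The embedding $\mathbb H_0^1\subset\mathbb L^2$ has singular values $O(j^{-1/2})$. So $\mathrm K_\lambda$ is holomorphic with values in the Schatten class of exponent $3$ on $\mathbb H^1_0$, and $\|\mathrm K_\lambda\|_3\le C\kappa$.

The regularized determinant $\mathfrak d(\lambda)=\det_3(1+\mathrm K_\lambda)$ is holomorphic, vanishes exactly when $1+\mathrm K_\lambda$ is not invertible, and satisfies
$$|\mathfrak d|+\|\mathfrak d\,(1+\mathrm K_\lambda)^{-1}\|\le\exp\big(C(1+\|\mathrm K_\lambda\|_3^3)\big);$$
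see \cite[Section XI.9]{DS}. It is nonzero for large positive $\lambda$. Thus $\mathrm R(\lambda)=(\lambda-\cL)^{-1}$ is meromorphic on $\mathbb C\setminus I$, and
\begin{equation}\label{det}
|\mathfrak d(\lambda)|+\|\mathfrak d(\lambda)\mathrm R(\lambda)\|\le\exp(C\kappa^3).
\end{equation}
For $\cL=\cA^*$ this follows by taking adjoints, with $\overline{\mathfrak d(\bar\lambda)}$ in place of $\mathfrak d(\lambda)$.

\emph{Step 2: restriction to $\sN$.} Let $z\in\sN$. Then $\mathrm R(\lambda)z\in\sN$ for large $\operatorname{Re}\lambda$, and hence wherever it is defined. At a pole $\lambda\notin I$, the leading Laurent coefficient would be an eigenvector lying in $\sN$. It would satisfy \eqref{FO} with $|h+\lambda|\ge d$, and so would vanish by Lemma \ref{carleman}. Therefore $\mathrm R_{\sN}=\mathrm R|_{\sN}$ extends holomorphically to $\mathbb C\setminus I$.

Let $\mathfrak m(\lambda)$ be the mean of $|\log|\mathfrak d||$ over the disc with centre $\lambda$ and radius $d/4$. We claim that
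$$\mathfrak m(\lambda')\le C(\mathfrak m(\lambda)+\kappa^3)\quad\text{if }|\lambda'-\lambda|\le d/16.$$
Indeed, some $\lambda''$ within $d/16$ of $\lambda$ satisfies $|\log|\mathfrak d(\lambda'')||\le16\,\mathfrak m(\lambda)$. The disc of radius $d/2$ about $\lambda''$ contains the disc which defines $\mathfrak m(\lambda')$. On it, $C\kappa^3-\log|\mathfrak d|$ is nonnegative and superharmonic, so its mean is at most its value at $\lambda''$. This proves the claim.

Every $\lambda\notin I$ is reached from the compact curve $\{d=1\}$ in $O(\log\kappa)$ such steps, along a ray on which $\kappa$ increases. Hence $\mathfrak m\le C\kappa^m$ for some $m\ge3$. Since $\log\|\mathrm R_{\sN}\|$ is subharmonic, \eqref{det} gives
\begin{equation}\label{RN}
\|\mathrm R_{\sN}(\lambda)\|\le\exp(C\kappa^m).
\end{equation}

\emph{Step 3: conclusion.} Apply the Phragm\'en--Lindel\"of principle in a sector of opening less than $\pi/m$ around the negative axis. By \eqref{sector} and \eqref{RN}, $\lambda\mathrm R_{\sN}(\lambda)$ is bounded near infinity. It therefore converges in norm, and its limit is the identity, which is its strong limit along the positive axis. So $\mathrm R_{\sN}(\lambda)$ is invertible on $\sN$ for large $\lambda$, and the first assertion follows. Cauchy's formula on the curve $d=|\sigma|^{-1/(m+1)}$ gives $\|e^{i\sigma\cB}\|\le C\exp(C|\sigma|^{m/(m+1)})$ for $|\sigma|\ge1$. Any $\vartheta\in(\frac m{m+1},1)$ will do.
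\end{proof}

Fix $s\in(1,1/\vartheta)$. Let $\sG$ be the algebra of compactly supported functions on $\R$ such that $|g^{(l)}|\le C^{l+1}l!^s$ for some $C$ and all $l$. This Gevrey class contains cutoff functions. Writing $g(\lambda)=\int\hat g(\sigma)e^{i\sigma\lambda}\dd\sigma$, we have $|\hat g(\sigma)|\le C'\exp(-c|\sigma|^{1/s})$, with constants depending only on $C$ and the support. We may thus define
$$\|g\|_*=\int|\hat g(\sigma)|\exp(|\sigma|^\vartheta)\dd\sigma,\qquad g(\cB)=\int\hat g(\sigma)e^{i\sigma\cB}\dd\sigma.$$
The rule $(fg)(\cB)=f(\cB)g(\cB)$ holds when $f$ belongs to $\sG$, is a polynomial, or is $e^{i\sigma\lambda}$. Moreover $g(\cB)=1$ if $g=1$ near $I$. To see this, convolve $g$ with narrow Gaussians: the resulting entire functions tend to $1$ uniformly in a complex neighbourhood of $I$. Finally, if $g$ is supported in $[\lambda_0-\delta,\lambda_0+\delta]$, Cauchy's estimates in the disc $|\lambda-\lambda_0|\le3\delta/2$ give
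\begin{equation}\label{moments}
\Big\|\Big(\frac{\lambda-\lambda_0}{2\delta}\Big)^jg\Big\|_*\le C(3/4)^j,\qquad j\ge0.
\end{equation}

\subsection{Propagation between isobaths}
\begin{definition}
A point $x\in\Omega$ is \emph{quiet at} $\lambda_0\in\R$ if there are neighbourhoods $O$ of $x$ and $J$ of $\lambda_0$ such that $g(\cB)z=0$ on $O$ for all $z\in\sN$ and all $g\in\sG$ supported in $J$. A set is quiet if all its points are.
\end{definition}
This is an open condition on $(x,\lambda_0)$, and $\omega$ is quiet at every $\lambda_0$. Below, $\mathrm S$ is the shift $(c_j)_{j\ge0}\mapsto(c_{j+1})_{j\ge0}$ on $\ell^2$.

\begin{lemma}\label{spread}
If a connected open subset of $\{h+\lambda_0\ne0\}$ contains a point quiet at $\lambda_0$, then it is quiet at $\lambda_0$.
\end{lemma}
\begin{proof}
By exhaustion, we may assume that $|h+\lambda_0|\ge4\delta$ on the set, and that $[\lambda_0-\delta,\lambda_0+\delta]$ lies in the neighbourhood $J$ belonging to the quiet point. For $g$ supported in this interval and $z\in\sN$, put $z_j=((\cB-\lambda_0)/2\delta)^jg(\cB)z$. By \eqref{moments}, the sequence $(W(z_j))_{j\ge0}$ is an $\ell^2$-valued $\rL^2$ function. It satisfies \eqref{FO} with $\lambda$ replaced by $\lambda_0+2\delta\mathrm S$. Since $\|(h+\lambda_0+2\delta\mathrm S)^{-1}\|\le1/(2\delta)$, we get $|w|+|\cD V|\le C|V|$. Lemma \ref{carleman} shows that $g(\cB)z$ vanishes on the set.
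\end{proof}

\subsection{A frame moving with the isobath}\label{frame}
Let $x_0$ be an interior point of a triangle or of an inner edge, and let $\lambda_0=-h(x_0)\neq0$. In suitable positively oriented Cartesian coordinates centred at $x_0$ we have, near $x_0$,
$$h+\lambda_0=c_0\big(x_1+k(x_2)\big),\qquad c_0\ne0,\qquad k(x_2)=k_\pm x_2\ \text{ for }\pm x_2\ge0.$$
Inside a triangle we take $k=0$. On an edge $k_+\ne k_-$, by Definition \ref{faceted}(ii). Put $y=x_1+k(x_2)$ and $n=x_2$, and fix a small box $\mathcal Q=\{|y|<3R,\ |n|<R\}$. Its parts $\{y<0\}$ and $\{y>0\}$ are called the two \emph{sides} of $x_0$.

Throughout this subsection we assume that one side is quiet at $\lambda_0$. After a rotation by $\pi$ if necessary, it is $\{y<0\}$.

Write $\lambda=\lambda_0+c_0\mu$ and $\cB_0=(\cB-\lambda_0)/c_0$. Then $h+\lambda=c_0(y+\mu)$, and we shall use $\eta=y+\mu$ as a new variable. For $z\in\sN$ and a function $f(\mu,y)$ of Gevrey class $s$, compactly supported in $\R\times(-3R,3R)$, define an element of $\rL^2(-R,R)$ by
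\begin{equation}\label{pair}
\langle z,f\rangle(n)=\int\!\!\int\hat f(\sigma,y)\,W(e^{i\sigma\cB_0}z)(y,n)\dd\sigma\dd y,
\end{equation}
where the transform is taken in $\mu$. Multiplying $f$ by $g(\mu)$ amounts to replacing $z$ by $g(\cB_0)z$.

Choose $\delta<R$ so small that the point $(y,n)=(-2R,0)$ is quiet at $\lambda_0+c_0\mu$ for $|\mu|\le\delta$, and that both
$$\Lambda=\lambda_0+2\delta c_0\mathrm S$$
and $\Lambda^2+\beta^2$ are invertible. Fix $\rho\in\sG$ supported in $[-\delta,\delta]$ and equal to $1$ on $[-\delta/2,\delta/2]$. For $g\in\sG$ supported in $(-2R,2R)$, set
$$W[g]=(V[g],w[g])=\Big(\big\langle z,(\mu/2\delta)^j\rho(\mu)g(y+\mu)\big\rangle\Big)_{j\ge0}.$$
By \eqref{group} and \eqref{moments}, $\|W[g]\|\le C\|g\|_*$. In $\mathcal Q$, the gradient of $h$ depends on $n$ alone, $\partial_1=\partial_y$, and $\partial_2=\partial_n+k'(n)\partial_y$. So \eqref{FO} gives
\begin{equation}\label{moving}
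D_2\partial_nV[g]=(D_1+k'D_2)V[g']+\mathrm M(\Lambda,\nabla h)W[g],\qquad c_0w[\eta g]=\mathrm M'(\Lambda,\nabla h)V[g].
\end{equation}

We also have
\begin{equation}\label{support}
W[g]=0\quad\text{if $g$ is supported in }\{\eta<0\}.
\end{equation}
Indeed, by Lemma \ref{spread}, $\mathcal Q\cap\{y+\mu<0\}$ is quiet at $\lambda_0+c_0\mu$ for $|\mu|\le\delta$. Fix $n_0$, and split the test function by a partition of unity in $(\mu,y)$ into pieces $f$ of small support. For each piece, $\langle z,f\rangle=\langle g_1(\cB_0)z,f\rangle$, where $g_1(\mu)$ has small support and equals $1$ on the support of $f$. By quietness this vanishes near $n_0$. If both sides are quiet, the same argument, with $\delta$ small enough, gives $W[g]=0$ whenever $g$ vanishes near $0$.

So far $W[\cdot]$ acts only on Gevrey functions. The next lemma shows that it is a distribution.

\begin{lemma}\label{finite}
On $\{|\eta|<R,\ |n|<R/2\}$ we have $W\in\rH^{-N}_\eta(\rL^2_n)$ and $\eta^NW\in\rH^1_\eta(\rL^2_n)$ for some $N$.
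\end{lemma}
\begin{proof}
Let $\zeta\in\rC_c^\infty(-R,R)$ take values in $[0,1]$ and equal $1$ for $|n|\le3R/4$. For $\sigma\in\R$ put $g_\sigma=ge^{i\sigma\eta}$ and
\begin{gather*}
e_\sigma(n)=\zeta(n)\exp\big(-\tfrac14|\sigma|(|n|-R/2)_+\big),\\
X_\sigma(g)=\|e_\sigma V[g_\sigma]\|,\qquad Y_\sigma(g)=\|e_\sigma w[g_\sigma]\|.
\end{gather*}
By \eqref{moving}, the function $v=e^{-i\sigma k(n)}V[g_\sigma]$ satisfies
$$|D_2v'-i\sigma D_1v|\le C\big(|V[(g')_\sigma]|+|W[g_\sigma]|\big).$$
By \eqref{symbol} and Plancherel's theorem, $|\sigma|\|e_\sigma v\|\le\|(D_2\partial_n-i\sigma D_1)(e_\sigma v)\|$. Furthermore $|e_\sigma'|\le\frac14|\sigma|e_\sigma+Ce^{-R|\sigma|/16}$ and $\|W[g_\sigma]\|\le C\|g\|_*\exp(|\sigma|^\vartheta)$. Hence, for $|\sigma|\ge\sigma_0$,
\begin{equation}\label{XY}
|\sigma|X_\sigma(g)\le C\big(X_\sigma(g')+Y_\sigma(g)+e^{-c|\sigma|}\|g\|_*\big),\qquad Y_\sigma(\eta g)\le CX_\sigma(g),
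\end{equation}
with $\sigma_0$, $c$ and $C$ independent of $g$.

Suppose first that $g$ vanishes near $0$. Then $Y_\sigma(g)\le CX_\sigma(g/\eta)$, and \eqref{XY} can be iterated. Any succession of $m$ differentiations and divisions by $\eta$ turns $g$ into $\sum_{i\le m}a_i\eta^{i-m}g^{(i)}$ with $|a_i|\le\binom mi m^{m-i}$. This function is bounded by $C^{m+1}m!^s$. Since $(j+l)!\le2^{j+l}j!\,l!$, every $\tilde g$ produced by $j$ such operations satisfies $\|\tilde g\|_*\le C^{j+1}j!^s$. After $m$ iterations we obtain
$$X_\sigma(g)\le C\Big(\frac{Cm^s}{|\sigma|}\Big)^m\exp(|\sigma|^\vartheta)+Ce^{-c|\sigma|}\sum_{j<m}\Big(\frac{Cm^s}{|\sigma|}\Big)^j.$$
Take the largest $m$ with $Cm^s\le|\sigma|/2$. As $1/s>\vartheta$, we see that $X_\sigma(g)$ decays faster than any power of $|\sigma|$.

Now let $g=1$ on $[-R,R]$. The preceding case applies to $g'$, so $|\sigma|X_\sigma(g)\le C(1+Y_\sigma(g))$. We have $\partial_\sigma w[g_\sigma]=iw[(\eta g)_\sigma]$, and $e_\sigma$ decreases as $|\sigma|$ grows. Thus, for $\sigma\ge\sigma_0$,
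$$Y_\sigma(g)\le C+\int_{\sigma_0}^\sigma Y_{\sigma'}(\eta g)\dd\sigma'\le C+C\int_{\sigma_0}^\sigma\big(1+Y_{\sigma'}(g)\big)\frac{\dd\sigma'}{\sigma'},$$
and similarly for $\sigma\le-\sigma_0$. By Gronwall's inequality, $Y_\sigma(g)$ and $X_\sigma(g)$ grow at most polynomially. For $f\in\sG$ supported in $(-R,R)$ we have $W[f]=\int\hat f(\sigma)W[g_\sigma]\dd\sigma$, which gives the first assertion.

Finally, \eqref{XY} bounds $|\sigma|X_\sigma(\eta^jg)+Y_\sigma(\eta^jg)$ by $C_jX_\sigma(\eta^{j-1}g)$ plus a rapidly decaying term. Induction on $j$ gives the second assertion.
\end{proof}

We now identify $(\eta,n)$ with $(a(x),x_2)$, where
$$a(x)=x_1+k(x_2),\qquad K=\{a>0\}.$$
Then $W=(\bv,q,\varpi,w)$ is an $\ell^2$-valued distribution in a disc $O$ about the origin, independent of $z$. It is supported in $\overline K$, and is a finite sum of $x_1$-derivatives of $\rL^2$ functions. Such distributions can be multiplied by $a$ and $\nabla a$. By \eqref{moving}, $\nabla V$ is of the same type, and $W$ satisfies \eqref{FA} or \eqref{FB} with $h+\lambda$ replaced by $c_0a$, $\nabla h$ by $c_0\nabla a$, and every other $\lambda$ by $\Lambda$.

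The two cases reduce to a single system for a scalar $\phi$ and a vector $Z=(P,\psi,\chi)$:
\begin{equation}\label{red}
\left\{
\begin{aligned}
\dv(a\nabla\phi)&=L_1(\phi,Z),\\
\dv P&=\phi+L_2\chi,\qquad\curl P=L_3\chi,\\
\nabla\psi+\nabla^\perp\chi&=L_4(\phi,P).
\end{aligned}
\right.
\end{equation}
Here $a\nabla\phi$ means $\nabla(a\phi)-\phi\nabla a$. The $L_i$ are bounded linear operators on sequences, constant on each half plane $\{\pm x_2>0\}$ and independent of $z$.

For $\cL=\cA^*$, take $\phi=w$, $P=\Lambda^{-1}\bv$, $\psi=q=c_0a\phi$ and $\chi=\varpi$. The divergence of the third equation in \eqref{FB} is $c_0\dv(a\nabla\phi)=\Lambda^2\phi+\beta\chi$, and the other equations of \eqref{red} are immediate.

For $\cL=\cA$, define $\phi$ and $\chi$ by $q=\Lambda\phi-\beta\chi$ and $\varpi=\beta\phi+\Lambda\chi$. The third equation in \eqref{FA} becomes $\bv=\nabla\phi+\nabla^\perp\chi$, and the last one reads $c_0\dv(a\bv)=\Lambda q$. Therefore
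$$\Delta\chi=\beta\phi+\Lambda\chi,\qquad\dv(a\nabla\phi)=c_0^{-1}\Lambda q-\nabla a\cdot\nabla^\perp\chi.$$
We take $P=\beta^{-1}\nabla\chi$ and $\psi=0$. This is where rotation enters the proof.

In both cases $(\phi,Z)$ is supported in $\overline K$, and $W$ vanishes on any open set on which $(\phi,Z)$ does.

\begin{lemma}\label{Ltwo}
After $O$ is shrunk, $(\phi,Z)$ is a function on $O\setminus\{0\}$, and $|x|^N(\phi,Z)\in\rL^2(O)$ for some $N$.
\end{lemma}
\begin{proof}
Let $\sE^j$ be the set of distributions $v$ of finite order in $O$ such that $(x_2)_+^Nv\in\rH^j_{\rm loc}(O)$ for all large $N$. By Lemma \ref{finite}, $\phi,Z\in\sE^{j-1}$ for some $j\le0$. We show that this implies $\phi,Z\in\sE^j$.

On $\{x_2>0\}$ the $L_i$ are constant, and $a$ agrees with a linear function $a_+$. Thus $\cD Z\in\sE^{j-1}$, and
\begin{equation}\label{aphi}
\Delta(a\phi)=\dv(a\nabla\phi)+\dv(\phi\nabla a)
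\end{equation}
belongs to $\sE^{j-2}$. Let $\zeta$ be $(x_2)_+^N$ times a test function, with $N$ large. Differentiating $\zeta$ only lowers the power of $x_2$. So elliptic regularity for $\zeta Z$ and $\zeta a\phi$ gives $Z,a\phi\in\sE^j$, whence $a\nabla\phi\in\sE^{j-1}$. Consequently
$$\dv(a_+\nabla(\zeta\phi))=\zeta\dv(a\nabla\phi)+2\nabla\zeta\cdot a\nabla\phi+\phi\dv(a_+\nabla\zeta)\in\rH^{j-1}.$$
Since $\zeta\phi$ is supported in $\{a_+\ge0\}$, Lemma \ref{BG} gives $\phi\in\sE^j$.

By induction $\phi,Z\in\sE^0$. The same holds in the lower half plane, so $x_2^N(\phi,Z)\in\rL^2_{\rm loc}$. By Lemma \ref{finite} and \eqref{moving}, also $a^N(\phi,Z)\in\rL^2_{\rm loc}$. It remains to note that $|x|\le C(|x_2|+|a|)$.
\end{proof}

\subsection{The corner}
Assume now that $k_+\ne k_-$. In polar coordinates, $K=\{\theta_-<\theta<\theta_+\}$ with $-\pi<\theta_-<0<\theta_+<\pi$, and
$$a=rb(\theta),\qquad b(\theta)=\cos\theta+k_\pm\sin\theta\ \text{ for }\pm\theta\ge0.$$
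Consider the form $\int b|\Theta'|^2\dd\theta$, with its maximal domain, in $\rL^2((\theta_-,\theta_+),b\dd\theta)$. The weight $b$ has simple zeros at $\theta_\pm$. Comparison with Legendre's operator by the min-max principle shows that the spectrum consists of eigenvalues $\nu_j(\nu_j+1)$, $j\ge0$, with $\nu_0=0$ and $\nu_j\ge cj$.

Near $\theta_\pm$, the eigenvalue equation is Legendre's equation in $|\theta-\theta_\pm|$. One solution is analytic at the endpoint, and the logarithmic one has infinite energy. So the eigenvalues are simple, and the real orthonormal eigenfunctions $\Theta_j$ belong to $\rH^2(\theta_-,\theta_+)$. Let
$$\Sigma=\{\nu_j:j\ge0\}\cup\{-1-\nu_j:j\ge0\}.$$

\begin{lemma}[Corner identity]\label{identity}
If $\nu=\nu_j$ or $\nu=-1-\nu_j$, then $\int_{\theta_-}^{\theta_+}e^{i(\nu+2)\theta}\Theta_j\dd\theta\ne0$.
\end{lemma}
\begin{proof}
Write $\Theta=\Theta_j$. From $(b\Theta')'=-\nu(\nu+1)b\Theta$ and $b-ib'=(1-ik_\pm)e^{i\theta}$ we get
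$$\frac{\mathrm d}{\mathrm d\theta}\Big[e^{i(\nu+1)\theta}\,b\,\big(\Theta'-i(\nu+1)\Theta\big)\Big]=(\nu+1)(1-ik_\pm)e^{i(\nu+2)\theta}\Theta,\qquad\pm\theta>0.$$
The bracket is continuous at $0$ and vanishes at $\theta_\pm$. Hence
$$(\nu+1)\int_{\theta_-}^{\theta_+}e^{i(\nu+2)\theta}\Theta\dd\theta=\Big(\frac1{1-ik_-}-\frac1{1-ik_+}\Big)\big(\Theta'(0)-i(\nu+1)\Theta(0)\big).$$
The real numbers $\Theta(0)$ and $\Theta'(0)$ are not both zero, so the right hand side is nonzero if $\nu\ne-1$. If $\nu=-1$, then $\Theta$ is constant, and the assertion holds because $\theta_+-\theta_-<2\pi$.
\end{proof}

\begin{lemma}\label{corner}
If $k_+\ne k_-$, then $(\phi,Z)$ vanishes in a punctured disc about the origin, whose radius is independent of $z$.
\end{lemma}
\begin{proof}
By Lemma \ref{Ltwo}, \eqref{red} and \eqref{aphi}, both $Z$ and $a\phi$ lie in $\rH^1_{\rm loc}(O\setminus\{0\})$. Multiply $(\phi,Z)$ by a radial cutoff equal to $1$ for $r\le r_1/2$ and to $0$ for $r\ge r_1$, where $r_1<1$ is small, and keep the same notation. With $F=\dv(a\nabla\phi)$, we have in $\R^2\setminus\{0\}$
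\begin{equation}\label{ineq}
\begin{gathered}
|F|\le C(|\phi|+|Z|)+f_0,\qquad|\dv P-\phi|+|\curl P|\le C|\chi|+f_0,\\
|\nabla\psi+\nabla^\perp\chi|\le C(|\phi|+|P|)+f_0.
\end{gathered}
\end{equation}
Here $f_0\in\rL^2$ is supported in $\{r_1/2\le r\le r_1\}$, and $C$ is independent of $r_1$ and $z$.

For functions supported in $\overline K\cap\{r\le1\}$, put
$$\|f\|_\tau^2=\int\!\!\int|f|^2r^{-2\tau}\frac{\dd r}r\dd\theta,\qquad\tilde f(\nu,\theta)=\int_0^\infty f\,r^{-\nu}\frac{\dd r}r.$$
Suppose that one of these norms of $f$ is finite. By the Paley--Wiener theorem, $\|f\|_\tau<\infty$ if and only if $\tilde f$ extends holomorphically to $\operatorname{Re}\nu<\tau$ with uniformly bounded $\rL^2$ norms on vertical lines. Let $\mathscr S_\tau=\|\phi\|_\tau+\|Z/r\|_\tau$. By Lemma \ref{Ltwo}, this is finite for some $\tau$.

\emph{Step 1: the equation for $\phi$.} We have $r\dv(a\nabla f)=b\,\partial_r(r^2\partial_rf)+\partial_\theta(b\,\partial_\theta f)$ in $K$. The identity $\int\phi\dv(a\nabla f)=\int Ff$ holds for $f\in\rH^2$ compactly supported away from $0$. Since $\phi$ and $F$ vanish outside $K$, we may take $f=g(r)\Theta_j(\theta)$ in $K$. Passing to Mellin transforms, we find
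\begin{equation}\label{mellin}
\tilde\phi(\nu)=\mathscr R(\nu)\widetilde{rF}(\nu),\qquad\mathscr R(\nu)f=\sum_j\frac{\int f\Theta_j\dd\theta}{(\nu-\nu_j)(\nu+\nu_j+1)}\,\Theta_j.
\end{equation}
We claim that, on the unweighted space $\rL^2(\theta_-,\theta_+)$,
\begin{equation}\label{Rbound}
\|\mathscr R(\nu)\|\le C_\varepsilon\quad\text{if }\dist(\nu,\Sigma)\ge\varepsilon.
\end{equation}
Let $t=1+|\nu|$ and $m_j=t+\nu_j^2/t$. Integration by parts near the endpoints gives $\int|f|^2\le C\int b\,(t|f|^2+t^{-1}|f'|^2)$. Hence $\|\sum f_j\Theta_j\|^2\le C\sum m_j|f_j|^2$, and by duality $\sum m_j^{-1}|\int f\Theta_j|^2\le C\|f\|^2$. Thus
$$\|\mathscr R(\nu)\|\le C\sup_j\frac{m_j}{|\nu-\nu_j||\nu+\nu_j+1|}.$$
If $\nu_j>4t$, both factors in the denominator exceed $\nu_j/2$, and $m_j\le2\nu_j^2$. Otherwise $m_j\le17t$, both factors are at least $\varepsilon$, and their sum is at least $\max\{|2\nu+1|,1\}\ge t/2$. This proves \eqref{Rbound}.

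\emph{Step 2: the equations for $Z$.} Let $P_r,P_\theta$ be the polar components of $P$. Put $\Pi_\pm=(P_r\pm iP_\theta)/r$ and $G_\pm=\dv P\pm i\curl P$. Then $(r\partial_r+2\mp i\partial_\theta)\Pi_\pm=G_\pm$, and $\Pi_\pm$ vanishes on both sides of the sector. For very negative $\operatorname{Re}\nu$ it follows that
\begin{equation}\label{compat}
\tilde\Pi_\pm(\nu,\theta)=\pm i\int_{\theta_-}^\theta e^{\pm i(\nu+2)(\theta'-\theta)}\tilde G_\pm(\nu,\theta')\dd\theta',\qquad
\int_{\theta_-}^{\theta_+}e^{\pm i(\nu+2)\theta}\tilde G_\pm\dd\theta=0.
\end{equation}
These formulas continue to any left half plane in which $\tilde G_\pm$ is holomorphic. By the second one, the lower limit in the first can be replaced by $\theta_+$. For one of the two choices, the exponential has modulus at most $1$. The same argument applies to the vector field $(\psi,-\chi)$. So, for all $\tau$, with an absolute constant,
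\begin{equation}\label{Zbound}
\|P/r\|_\tau\le C\big(\|\dv P\|_\tau+\|\curl P\|_\tau\big),\qquad\|(\psi,\chi)/r\|_\tau\le C\|\nabla\psi+\nabla^\perp\chi\|_\tau.
\end{equation}

\emph{Step 3: vanishing to infinite order.} Suppose that $\mathscr S_\tau<\infty$. By \eqref{ineq}, $\|rF\|_{\tau+1}$ and $\|G_+-\phi\|_{\tau+1}$ are finite. Formula \eqref{mellin} continues $\tilde\phi$ meromorphically to $\operatorname{Re}\nu<\tau+1$. Its poles are simple and lie in $\Sigma$, and the residue at $\nu_j$ or $-1-\nu_j$ has the form $v\,\Theta_j$ with $v\in\ell^2$. On the other hand, by \eqref{compat},
$$\int e^{i(\nu+2)\theta}\tilde\phi\dd\theta=-\int e^{i(\nu+2)\theta}(G_+-\phi)^{\sim}\dd\theta,$$
and the right hand side is holomorphic in that half plane. Lemma \ref{identity} forces every residue to vanish. Only finitely many points of $\Sigma$ lie in any bounded interval, so \eqref{Rbound} gives $\|\phi\|_{\tau+1/2}<\infty$. Then \eqref{ineq} and \eqref{Zbound} give $\mathscr S_{\tau+1/2}<\infty$. Hence $\mathscr S_\tau$ is finite for every $\tau$.

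\emph{Step 4: conclusion.} Since $\nu_j\ge cj$, there are arbitrarily large $\tau$ with $\dist(\tau,\Sigma)\ge c/4$. For these, \eqref{ineq}--\eqref{Rbound} give $\|\phi\|_\tau\le Cr_1\mathscr S_\tau+C\|f_0\|_\tau$. With \eqref{Zbound} we arrive at
$$\mathscr S_\tau\le Cr_1\mathscr S_\tau+C\|f_0\|_\tau,$$
where $C$ is independent of $\tau$, $r_1$ and $z$. Choose $r_1$ with $Cr_1\le1/2$. Then $\mathscr S_\tau=O((r_1/2)^{-\tau})$ along a sequence $\tau\to\infty$, so $(\phi,Z)=0$ for $0<r<r_1/2$.
\end{proof}

\begin{lemma}[Crossing an isobath]\label{cross}
Let $x_0$ and $\lambda_0=-h(x_0)$ be as in subsection \ref{frame}. Then $x_0$ is quiet at $\lambda_0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $x_0$ lies on an inner edge and one of its sides is quiet at $\lambda_0$;
\item[(ii)] $x_0$ lies inside a triangle and both of its sides are quiet at $\lambda_0$.
\end{enumerate}
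\end{lemma}
\begin{proof}
In both cases $(\phi,Z)$, and hence $W$, vanishes in a punctured disc independent of $z$. In case (i) this is Lemma \ref{corner}. In case (ii), $(\phi,Z)$ is supported on the line $\eta=0$ and is a function away from the origin by Lemma \ref{Ltwo}.

Since $W[g]$ is an $\rL^2$ function of $n$, there is $\varrho\in(0,\delta/2)$ such that
$$\langle z,\rho(\mu)g(y+\mu)\rangle=0\quad\text{for }|n|<\varrho,$$
for all $z\in\sN$ and all $g\in\sG$ supported in $(-2\varrho,2\varrho)$. Let $\rho_1\in\sG$ be supported in $(-\varrho,\varrho)$, and take $g=1$ on $[-3\varrho/2,3\varrho/2]$. Replace $z$ by $e^{-i\sigma\cB_0}\rho_1(\cB_0)z$ and $g$ by $ge^{i\sigma\eta}$. We obtain $\langle z,e^{i\sigma y}\rho_1(\mu)g(y+\mu)\rangle=0$ for all $\sigma\in\R$. By Fourier inversion in $y$, the inner integral in \eqref{pair} vanishes for $f=\rho_1(\mu)g(y+\mu)$ and $|n|<\varrho$. For $|y|<\varrho/2$ that integral equals $W(\rho_1(\cB_0)z)$. Thus $x_0$ is quiet at $\lambda_0$.
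\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\lambda_0\in\R$, and let quiet mean quiet at $\lambda_0$. We first show that if the interior of a triangle contains a quiet point, then it is quiet. If the isobath $h=-\lambda_0$ misses the interior, this is Lemma \ref{spread}.

Otherwise the isobath is a chord which cuts the interior into two open pieces. One piece is quiet, by openness and Lemma \ref{spread}. At least one end $x_0$ of the chord is an interior point of an edge. The depth is not constant on that edge, so the edge is inner, by Definition \ref{faceted}(iii). One side of $x_0$ meets the quiet piece and is therefore quiet. By Lemma \ref{cross}(i), a neighbourhood of $x_0$ is quiet. Then so is the second piece, by Lemma \ref{spread}, and so is the open chord, by Lemma \ref{cross}(ii).

Every inner edge has interior points at which $h\ne-\lambda_0$. So Lemma \ref{spread} carries quietness from a triangle to each of its neighbours. Removing the vertices leaves $\Omega$ connected, and $\omega$ is quiet. It follows that the interiors of all triangles are quiet.

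Now let $x$ lie inside a triangle. It is quiet at every $\lambda_0\in I$. By compactness there are finitely many $g_i\in\sG$, with $\sum g_i=1$ near $I$, such that $g_i(\cB)z=0$ near $x$ for all $z\in\sN$. Hence $z=\sum g_i(\cB)z$ vanishes near $x$. Therefore $\sN=\{0\}$.
\end{proof}

\section{Control and Data Assimilation Problems}\label{sec4}
We now return to the properties (O), (C1) and (C2). Each involves only part of the state on $\omega$, so a further argument is needed before Theorem \ref{main} applies.

\subsection{Faceted depths}
\begin{theorem}\label{thmfac}
Let $h$ be faceted and $\beta\ne0$. Then \textup{(O)}, \textup{(C1)} and \textup{(C2)} hold for \eqref{LIN}, for every nonempty open $\omega\subset\Omega$ and every $T>0$.
\end{theorem}
\begin{proof}
We may assume that $\omega$ is a disc inside one triangle. Let $\mathcal H=\partial_t-\Delta$.

\emph{Property} (O). After a rigid motion, $h=cx_2$ on $\omega$ with $c\ne0$. Suppose that $\xi=0$ on $\omega\times(0,T)$, and put $w=\dv\bu$. On that set, in the sense of distributions,
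$$\mathcal H\bu=-\beta\bu^\perp,\qquad u_2=-x_2w.$$
So $\mathcal H^2+\beta^2$ annihilates both $w$ and $x_2w$. Since $\mathcal H^2(x_2w)=x_2\mathcal H^2w-4\partial_2\mathcal Hw$, we get $\partial_2\mathcal Hw=0$. Applying $\mathcal H$ gives $\partial_2w=0$. Then $\beta u_1=-\mathcal Hu_2=x_2\mathcal Hw$, and the relation $w=\partial_1u_1+\partial_2u_2$ becomes
$$2\beta w=x_2\,\partial_1\mathcal Hw.$$
Differentiating in $x_2$ yields $\partial_1\mathcal Hw=0$. Hence $w=0$ and $\bu=\mathbf 0$ on $\omega\times(0,T)$, and Theorem \ref{main} applies.

\emph{Property} (C2). A state $z$ is orthogonal to all reachable states if and only if $(\bp,\varphi)=e^{t\cA^*}z$ satisfies $\bp=\mathbf 0$ on $\omega\times(0,T)$. In that case $\nabla\varphi=\mathbf 0$ and $\partial_t\varphi=0$ there, so $\varphi$ equals a constant $c$ there. Since $\cA^*(\mathbf 0,c)=0$, Theorem \ref{main} gives $z=(\mathbf 0,c)$. Thus the closure of the reachable set is $\X_0$.

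\emph{Property} (C1). By duality, we must show that a real solution $z(t)=(\bp,\varphi)$ of $\partial_tz=\cA^*z$ with $\varphi=0$ on $\omega\times(0,T)$ is zero. By analyticity, $\varphi=0$ on $\omega$ for all $t>0$. There $\dv\bp=0$ and $\mathcal H\bp=\beta\bp^\perp$. Taking the divergence gives $\curl\bp=0$. Hence $\Delta\bp=\mathbf 0$ and $(\partial_t^2+\beta^2)z=0$ on $\omega$. By Theorem \ref{main}, $((\cA^*)^2+\beta^2)z(t)=0$ in $\Omega$ for each $t>0$.

Fix $t>0$ and put $z_1=(\cA^*+i\beta)z(t)$. Then $W(z_1)=(\bv,q,\varpi,w)$ satisfies \eqref{FB} with $\lambda=i\beta$, and $q=\varpi=w=0$ on $\omega$. In terms of $f=v_1-iv_2$, that system gives
$$(\partial_1+i\partial_2)f=i\beta w-i\varpi,\qquad\nabla q+\nabla^\perp\varpi=\beta\,(if,-f)+w\nabla h,\qquad w=\frac q{h+i\beta}.$$
The middle equation shows that $f=0$ on $\omega$. Lemma \ref{carleman}, applied to $(\operatorname{Re}f,-\operatorname{Im}f,q,\varpi)$, gives $q=\varpi=w=0$ in $\Omega$. So $\bv\in\mathbb H^1_0$ has zero divergence and curl, and $z_1=0$. Its imaginary part is $\beta z(t)$, whence $z=0$.
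\end{proof}

\subsection{Generic depths}
Let $\mathscr H$ be the open subset of $\rC^1(\overline\Omega)$ formed by the positive functions.

\begin{theorem}\label{thmgen}
Fix $\Omega$, the viscosity, and $\beta\ne0$. There is a dense $G_\delta$ subset of $\mathscr H$ such that, for each $h$ in it, \textup{(O)}, \textup{(C1)} and \textup{(C2)} hold for \eqref{LIN}, for every nonempty open $\omega\subset\Omega$ and every $T>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: faceted approximation.} Let $h\in\mathscr H$ and $\varepsilon>0$. Take a Whitney decomposition of $\Omega$ into dyadic squares \cite[Chapter VI]{Stein}, and divide each square into $4^m$ equal squares. Join the centre of each new square to all corners of squares lying on its boundary. This gives a triangulation with inner edges only, whose triangles have finitely many shapes. As $\nabla h$ is uniformly continuous, the piecewise linear interpolant of $h$ is within $\varepsilon$ of $h$ in $\mathrm W^{1,\infty}$ for large $m$.

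Conditions (i) and (ii) of Definition \ref{faceted} hold once countably many nontrivial linear forms, each in at most four nodal values, are nonzero. Perturb the nodal values by independent uniform random variables, of size at most $\varepsilon$ times the length of the shortest adjacent edge. The conditions then hold almost surely. For small $\varepsilon$ we obtain a faceted $h'$ with $\|h'-h\|_{\mathrm W^{1,\infty}}\le C\varepsilon$.

\emph{Step 2: dependence on the depth.} Each of the three properties says that a map $\Phi_h$, from controls to final states, has dense range in $\X$ or $\X_0$. For (O) it is the map $\mathrm Q\mapsto\int_0^Te^{(T-t)\cA^*}(\mathbf 0,1_\omega\mathrm Q)\dd t$. Let $h_j$ and $h$ be Lipschitz depths such that
\begin{equation}\label{conv}
h_j\to h\text{ uniformly},\qquad\nabla h_j\to\nabla h\text{ a.e.},\qquad\sup_j\|\nabla h_j\|_{\rL^\infty}<\infty.
\end{equation}
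For a fixed control, the difference of the two solutions solves the system with depth $h_j$ and source $(\mathbf 0,-\dv((h_j-h)\bu))$ or $((h_j-h)\nabla\varphi,0)$. Here $\bu$ and $\varphi$ belong to the depth $h$. By dominated convergence, the source tends to $0$ in $\rL^2(0,T;\mathbb H^{-1}\times\rL^2)$. So $\Phi_{h_j}\to\Phi_h$ strongly, by \eqref{energy}. For a given target $z$ and integer $l\geq1$, the condition
\begin{equation}\label{open}
\dist(z,\operatorname{Ran}\Phi_h)<1/l
\end{equation}
therefore passes from $h$ to $h_j$ for large $j$.

\emph{Step 3: Baire's theorem.} By Step 2, \eqref{open} defines an open subset of $\mathscr H$. To see that it is dense, take $h$ and $h'$ as in Step 1. By Theorem \ref{thmfac}, $h'$ satisfies \eqref{open}. Extend $h'-h$ to a Lipschitz function on $\R^2$, mollify it, and add $h$. This produces $h_j\in\mathscr H$, within $C\varepsilon$ of $h$ in $\rC^1$, which converge to $h'$ in the sense of \eqref{conv}. They satisfy \eqref{open} for large $j$.

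Now intersect these dense open sets over the three properties, countable dense sets of targets, all $l$, all rational $T>0$, and all discs $\omega\subset\Omega$ with rational centre and radius. The properties persist when $\omega$ and $T$ are enlarged, so the theorem follows.
\end{proof}

\subsection{Depths which hide a flow}
The next theorem shows that no smoothness or smallness assumption on the variation of $h$ can replace genericity.

\begin{theorem}\label{thmex}
Suppose that $h(x)=H(|x-x_0|)$ on an annulus $\{r_-\le|x-x_0|\le r_+\}\subset\Omega$, where $r_->0$ and $H$ is real analytic. Suppose that, for some $c$, the function $H-c$ has exactly five zeros in $[r_-,r_+]$, all simple and interior. Then each of the equations $\partial_tz=\cA z$ and $\partial_tz=\cA^*z$ has a nonzero $\rC^\infty$ solution supported in the annulus for all $t\in\R$. Consequently \textup{(O)}, \textup{(C1)} and \textup{(C2)} fail for every $T>0$ and every $\omega$ disjoint from the annulus.
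\end{theorem}

An example is $h=1+\varepsilon\prod_{i=1}^5(|x-x_0|^2-r_i^2)$, with small $0<r_1<\dots<r_5$ and small $\varepsilon\neq0$.

\begin{proof}
We look for rotationally symmetric solutions proportional to $e^{\lambda t}$. For $\cA$, put $\bu=\nabla\phi+\nabla^\perp\chi$ and $\xi=\Delta\phi-\lambda\phi+\beta\chi$, with $\phi$ and $\chi$ radial. The equations hold if
$$\big(r(H+\lambda)\phi'\big)'=r(\lambda^2\phi-\beta\lambda\chi),\qquad(r\chi')'=r(\lambda\chi+\beta\phi).$$
We set $Y=((H+\lambda)\phi',\chi,\chi')$. For $\cA^*$, put $\phi=\varphi$ and $Y=(p_r,p_\theta,\varpi)$. The equations are
\begin{gather*}
(H+\lambda)\phi'=\lambda p_r+\beta p_\theta,\qquad\varpi'=\lambda p_\theta-\beta p_r,\\
(rp_r)'=\lambda r\phi,\qquad(rp_\theta)'=r\varpi.
\end{gather*}
In both cases $X=(\phi,Y)\in\R^4$ has to solve a system
\begin{equation}\label{ode}
(H+\lambda)\phi'=A_1Y,\qquad Y'=A_2Y+A_3\phi,
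\end{equation}
whose coefficients are analytic in $(r,\lambda)$.

For real $\lambda$ near $-c$ there are five singular points $r_1(\lambda)<\dots<r_5(\lambda)$, with $r_i'(\lambda)\ne0$. In the variable $\varrho=r-r_i(\lambda)$, the system reads $\varrho X'=(\mathrm N+O(\varrho))X$, where $\mathrm NX=(A_1Y/H'(r_i),0)$ with $A_1$ evaluated at $r_i$. Thus $\mathrm N^2=0$. The method of Frobenius \cite[Chapter 4]{CL} gives a fundamental matrix
$$\Psi(\varrho,\lambda)\big(1+\mathrm N\log|\varrho|\big),$$
with $\Psi$ analytic in both variables and $\Psi(0,\lambda)=1$. Its columns solve \eqref{ode} across $\varrho=0$ in the sense of distributions, because their $Y$-components are absolutely continuous and $\varrho\,\mathrm{p.v.}(1/\varrho)=1$. The function $1_{\varrho>0}\,\Psi e_1$, where $e_1=(1,0,0,0)$, is a further solution. Indeed, only its first component jumps, and $H+\lambda$ annihilates the resulting Dirac mass.

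Let $X_i(r,\lambda)$ be the solution which vanishes for $r<r_i(\lambda)$, starts with this jump, and is continued through the later singular points by the fundamental matrices. The five vectors $X_i(r_+,\lambda)\in\R^4$ are analytic in $\lambda$. On an interval $J$ where their rank is constant, there is an analytic, nowhere zero vector $(a_i(\lambda))$ with $\sum a_iX_i(r_+,\lambda)=0$. Then $X=\sum a_iX_i$ vanishes outside $[r_1(\lambda),r_5(\lambda)]$. Its component $\phi$ is nonzero just to the right of the first $r_i$ with $a_i\ne0$.

For a nonzero $\rho\in\rC_c^\infty(J)$, form
$$\int\rho(\lambda)e^{\lambda t}X(r,\lambda)\dd\lambda.$$
This function is smooth in $(t,r)$. Indeed, the singular factors depend only on $r-r_i(\lambda)$, which can locally be taken as the variable of integration. It gives a solution of the evolution equation supported in the annulus. Its component $\phi$ is compactly supported in $r$ and, by injectivity of the Laplace transform, not identically zero. So the solution is nonzero, and by analyticity in $t$ it is nonzero for some $t>0$. Its initial state is therefore nonzero.

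The solution for $\cA$ contradicts (O). The initial state of the solution for $\cA^*$ is orthogonal to every state reachable from rest, and is not a multiple of $(\mathbf 0,1)$. This contradicts (C1) and (C2).
\end{proof}

\begin{remark}
\textup{(1) A depth in $\mathscr H$ with an interior critical point can be made constant near that point by a $\rC^1$-small change. A cutoff of the above example can then be inserted there. Such a depth is thus a $\rC^1$ limit both of depths for which the three properties always hold and of depths for which they fail for some $\omega$.}

\textup{(2) Our proof uses jumps of $\nabla h$. It does not decide whether Theorem \ref{thmgen} holds in $\rC^m$ for $m\ge2$.}
\end{remark}

\subsection{The nonlinear system near rest}
Finally we consider \eqref{NL} with $\mathrm Q=0$, $\partial\Omega$ smooth and $h\in\mathscr H$. For each initial state $z_0\in\X$ and each square integrable force, it has a unique weak solution in $\mathbb E$; see \cite{MK,Manna} and \cite[Section 2]{Mohan}.

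\begin{theorem}\label{thmnl}
Let $\partial\Omega$ be smooth and let $h$ belong to the set given by Theorem \ref{thmgen}. Fix $\omega$, $T$ and a finite dimensional subspace $\mathbb F\subset\X$. There are $\varepsilon,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $z_0,z_0'\in\mathbb F$ have norm at most $\varepsilon$, the elevations of the corresponding uncontrolled solutions of \eqref{NL} satisfy
$$\|z_0-z_0'\|\le C\|\xi-\xi'\|_{\rL^2(\omega\times(0,T))}.$$
\item[(ii)] Suppose that $\mathbb F\subset\X_0$, and let $\Pi$ be the orthogonal projection onto $\mathbb F$. If $z_0\in\X$ and $z_1\in\mathbb F$ have norm at most $\varepsilon$, there is a force supported in $\omega$ for which the solution of \eqref{NL} starting from $z_0$ satisfies $\Pi z(T)=z_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For data $d=(z_0,\mathrm U)$, let $\mathcal E(d)$ be the solution of \eqref{NL} minus the solution of \eqref{LIN}. Since $\bu\mapsto|\bu|\bu$ is monotone, the energy estimate gives $\|z-z'\|_{\mathbb E}\le C\|d-d'\|$ for solutions of \eqref{NL}. By Ladyzhenskaya's inequality, the norm of $\mathbb E$ controls that of $\bu$ in $\rL^4(\Omega\times(0,T))$. Treating the friction as a source in \eqref{energy}, we get
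\begin{equation}\label{quad}
\|\mathcal E(d)-\mathcal E(d')\|_{\mathbb E}\le C(\|d\|+\|d'\|)\|d-d'\|.
\end{equation}
By (O) and the finite dimension of $\mathbb F$, the inequality in (i) holds for the linear system. For small $\varepsilon$ the error \eqref{quad} can be absorbed, which proves (i).

By (C2), the linear map which sends $\mathrm U$ to the projection of the state reached from rest is onto $\mathbb F$. Let $\Gamma$ be a linear right inverse. By \eqref{quad}, for small $\varepsilon$ the map
$$f\mapsto z_1-\Pi e^{T\cA}z_0-\Pi\,\mathcal E(z_0,\Gamma f)(T)$$
is a contraction of a small ball in $\mathbb F$. If $f$ is its fixed point, the force $\Gamma f$ satisfies (ii).
\end{proof}

\end{document}
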